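# Crash-Tolerant Parallel Search with Advance Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treasure is hidden in one of infinitely many boxes according to a known distribution, and $n$ searchers look for it without communicating. An adversary, who knows the treasure's box but not the searchers' coins, crashes $f$ of them. Korman and Rodeh showed that if all searchers run the same randomized program and $f\ll n$, the expected time is within a factor of about $4$ of the fault-free optimum. They asked whether robust algorithms that coordinate can do better.

We answer this for coordination done in advance: each searcher gets its own program, and the coins are private. We prove that the factor is at least $4-2e^{2-f}$ for every $n$. The exponential rate is correct, since for $n\ge 44fe^f$ we construct an algorithm with factor at most $4-e^{-f}/(13f)$. For $f\le2$ the optimal factor is exactly $f+1$. With $k=n-f$ survivors and $f\ge 3+\ln k$, the speed-up is at most $(k+\ln k+3)/4$, compared with $(k+2+1/k)/4$ without coordination. A gain of logarithmic order is attainable when $3+\ln n\le f\le\sqrt{n/\ln n}$.

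If the searchers share secret coins, the picture changes. For that case we give an exactly optimal algorithm for every distribution, $n$ and $f$. Its factor tends to $1$ when $f=o(n)$.

## 1 Introduction

We study parallel Bayesian search in the presence of crashes. The boxes are indexed by the positive integers, and the treasure is in box $x$ with probability $p(x)$. The distribution $p$ is known, non-increasing, and has finite mean. In each time step, each of $n$ searchers may open one box. The search ends when one of them finds the treasure.

Without faults, it is optimal to deal the boxes to the searchers in round robin. This takes expected time
$$C_p=\sum_x p(x)\lceil x/n\rceil .$$
A single crash can make this algorithm miss the treasure. Korman and Rodeh [9] therefore study *non-coordinating* algorithms, in which all searchers run the same program with independent coins. If $f$ searchers crash and $k=n-f$ survive, their algorithm finds box $x$ in expected time at most $10+4kx/(k+1)^2$. The coefficient of $x$ is optimal among non-coordinating algorithms [5].

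Identical programs are only one way to be robust. One could instead assign each box to $f+1$ searchers, or give each box a few owners and many occasional visitors. Footnote 1 of [9] asks for efficient robust algorithms that are allowed to coordinate, and points out that they may be faster. We determine how much faster they can be when all coordination takes place before the search.

In a *planned* algorithm, each searcher has its own randomized program, which may depend on $p$, $n$ and $f$. The coins of different searchers are independent. During the search, searchers neither communicate nor detect crashes. Let $\tau_i(x)\in\{1,2,\dots,\infty\}$ be the first time at which searcher $i$ would open box $x$.

The adversary knows the programs and the location of the treasure, but not the coins. It may crash up to $f$ searchers, and it does best by crashing exactly $f$ of them at the start. So we define
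$$\mathbb T(A,x)=\max_{|F|=f}\ \mathbb E\Big[\min_{i\notin F}\tau_i(x)\Big],\qquad \mathbb T_p(A)=\sum_x p(x)\,\mathbb T(A,x).$$

The *price* $\Gamma(n,f)$ is the infimum of the numbers $b$ with the following property: there is an $a$, independent of $p$, such that every $p$ has a planned algorithm $A$ with
$$\mathbb T_p(A)\le a+b\,C_p .$$
We call $n/\Gamma(n,f)$ the optimal *speed-up*. Throughout, $1\le f<n$ and $k=n-f$.

Replication and the algorithm of [9] give
$$\Gamma(n,f)\le\min\Big\{f+1,\ \frac{4nk}{(k+1)^2}\Big\}. \tag{1}$$
The second bound corresponds to a speed-up of $(k+2+1/k)/4$. For $f\ge3$, both bounds are at least $4$.

### 1.1 Our Results

Our main result is a lower bound for all planned algorithms. Define
$$v_0=\frac12,\qquad v_{r+1}=\frac{4v_r^2}{4v_r-1},$$
so that $v_1=1$, $v_2=4/3$ and $v_3=64/39$.

**Theorem 1.** *For all $1\le f<n$,*
$$\Gamma(n,f)\ \ge\ \min_{r\in\{1,\dots,k\}}\frac{r+f}{v_r}.$$
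*Consequently:*

* *(a) $\Gamma(n,f)\ge 4-2e^{2-f}$.*
* *(b) If $f\ge 3+\ln k$, then $n/\Gamma(n,f)\le (k+\ln k+3)/4$.*
* *(c) If $f\le 2$, then $\Gamma(n,f)=f+1$.*

For example, ten crashes force a price above $3.999$, however many searchers there are. Parts (a) and (b) also imply that the non-coordinating algorithm of [9] has optimal price among planned algorithms, up to a factor $1+o(1)$, whenever $f$ and $k$ both tend to infinity. Thus the factor $4$, known as the cost of using identical programs, is already forced by robustness when the coins are private.

In view of (1) and Theorem 1, one might guess that the price tends to $\min\{f+1,4\}$ as $n$ grows. This is false for every $f\ge3$.

**Theorem 2.**

* *(a) If $n\ge 44fe^f$, then $\Gamma(n,f)\le 4-\dfrac{e^{-f}}{13f}$.*
* *(b) If $3+\ln n\le f\le\sqrt{n/\ln n}$, then $n/\Gamma(n,f)\ge \big(k+\ln(n/f)-O(1)\big)/4$, where the implied constant is absolute.*

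*The algorithms have additive term $a=1$ and use only the order of the boxes.*

Together, the two theorems give
$$\Gamma(n,f)=4-e^{-f+O(\log (f+1))}\qquad\text{for all } n\ge44fe^f .$$
In the range of Theorem 2(b), they show that advance coordination is worth $\Theta(\log n)$ extra searchers. If in addition $f=n^{o(1)}$, it is worth $(1+o(1))\ln n$ of them.

Two lower-order questions remain open. Our bounds on the exponentially small quantity $4-\Gamma$ differ by a factor $O(f)$. Also, we do not know whether the logarithm in Theorem 1(b) is needed when $f$ is much larger than $\sqrt{n/\ln n}$.

We next allow *shared coins*. This means that the searchers' sequences of boxes may have any joint distribution, with the outcome still hidden from the adversary. Set
$$\omega_j=\binom{n-j}{k-1}\Big/\binom nk\qquad(1\le j\le f+1).$$
This is the probability that, in a random ordering of the searchers, the first survivor is in position $j$.

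**Theorem 3.** *List the positive numbers $p(x)\omega_j$, over all pairs $(x,j)$, as $z_1\ge z_2\ge\cdots$. With shared coins, the minimum of $\mathbb T_p(A)$ is exactly $\sum_s z_s\lceil s/n\rceil$. The corresponding price is*
$$\Gamma_{\rm shared}(n,f)=\Big(\sum_{j=1}^{f+1}\sqrt{\omega_j}\Big)^2 .$$

To compare the two models, let $f\to\infty$ and $f/n\to\varphi\in[0,1)$. Then
$$\Gamma(n,f)\to\frac{4}{1-\varphi},\qquad\text{whereas}\qquad \Gamma_{\rm shared}(n,f)\to\frac{(1+\sqrt\varphi)^2}{1-\varphi}. \tag{2}$$

Finally, if the adversary does not know the treasure's box, then the price of planned algorithms also drops to $\Gamma_{\rm shared}$ (Claim 8). So Theorem 1 needs both private coins and an informed adversary.

### 1.2 Related work

Fraigniaud, Korman and Rodeh [5] introduced non-coordinating search over ordered boxes and found its optimal speed-up, $(k+1)^2/4k$. The Bayesian version was developed in [9] and [6]. The lower bounds in these papers concern identical programs. Without crashes they fail for distinct programs, as round robin shows. We borrow from [5] the idea of averaging over the boxes with power-law weights. The adversary who knows the treasure's location appears in [10], as a reason to avoid round robin.

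The same kind of adversary is standard in search on the line with faulty robots, introduced by Czyzowicz et al. [3], for which Kupavskii and Welzl [11] proved the tight lower bound. Those algorithms are deterministic, so each point must be visited $f+1$ times, and the difficulty lies in the cost of moving. Here moving is free, and the question is what randomization can save. Dobrev, Královič and Pardubská [4] study crashes in the box model when a searcher can see whether a box was opened before. This weak communication already permits a $1$-competitive algorithm. Our searchers have no such channel.

Our main lemma is a sharp inequality for the maximum of independent random variables. Its first step, a reduction to two-valued variables, is a classical idea going back to Hoeffding [7]; see [1] for a use in optimal stopping. Our use of Cauchy–Schwarz against a harmonic sum is as in Arikan's guessing inequality [2]. The ordering in Theorem 3 resembles the index rule for search with overlook probabilities [12]. We realize it by edge colouring, much as [10] realizes probability matrices through the Birkhoff–von Neumann theorem.

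## 2 Reduction to a Single Box

We first remove $p$ and the boxes from the problem. Think of a visit at time $\tau$ as costing $1/\tau$. An algorithm should reach each box early while spending little on it.

A *team* is a sequence $Y=(Y_1,\dots,Y_n)$ of independent non-negative random variables with $0<\sum_i\mathbb EY_i<\infty$. With the convention $1/0=\infty$, define
$$\rho(Y)=\Big(\sum_i \mathbb EY_i\Big)\cdot\max_{|F|=f}\ \mathbb E\Big[\frac1{\max_{i\notin F}Y_i}\Big].$$
Multiplying all the $Y_i$ by one positive constant does not change $\rho(Y)$.

**Claim 4.** *For every team $Y$ with $\rho(Y)<\infty$ there is a planned algorithm $A_Y$, independent of $p$, such that $\mathbb T(A_Y,x)\le 1+\rho(Y)\lceil x/n\rceil$ for all $x$.*

*Proof.* For each box $x$, searcher $i$ draws an independent copy $Y^{i,x}$ of $Y_j$, where $j\equiv i+x \pmod n$. It gives the box the label $\lceil x/n\rceil/Y^{i,x}$. It then opens the boxes with finite labels in increasing order of label, breaking ties by index.

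Let $S=\sum_j\mathbb EY_j$. In each block of $n$ consecutive boxes, a searcher uses each $Y_j$ once. Hence the expected number of its labels that are at most $\lambda$ is
$$\sum_j\sum_{m\ge1}\Pr[m\le\lambda Y_j]\le\lambda S. \tag{3}$$
In particular, the order is almost surely well defined.

Fix $x$ and $F$, and condition on the $n$ values drawn for box $x$. Let $W$ be the largest value drawn by a survivor. That survivor gives $x$ the label $\lceil x/n\rceil/W$, and its other labels are independent of the conditioning. By (3), it opens $x$ at expected time at most $1+S\lceil x/n\rceil/W$. The values drawn for $x$ are distributed as a cyclic shift of $Y$, so $S\,\mathbb E[1/W]\le\rho(Y)$. ∎

Both bounds in (1) are instances of this claim. Replication corresponds to $f+1$ variables equal to $1$, with the others equal to $0$. For $k\ge2$, identical variables with $\Pr[Y_i\le y]=y^{2/(k-1)}$ on $[0,1]$ give $\rho=\frac{2n}{k+1}\cdot\frac{2k}{k+1}$.

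Conversely, no planned algorithm beats the best teams.

**Claim 5.** *$\Gamma(n,f)=\inf_Y\rho(Y)$.*

*Proof.* Denote the infimum by $\gamma$. Claim 4 gives $\Gamma(n,f)\le\gamma$.

For the other direction, let $p_M(x)=I/x^2$ for $x\le M$, where $I>1/2$ is the normalizing factor. Let $H_M=\sum_{x\le M}1/x$. Take a planned algorithm $A$ with $\mathbb T_{p_M}(A)<\infty$.

For each $x\le M$, the variables $1/\tau_i(x)$ form a team. Writing $S(x)=\sum_i\mathbb E[1/\tau_i(x)]$, we get $\mathbb T(A,x)\ge\gamma/S(x)$. A searcher opens different boxes at different times, so $\sum_{x\le M}S(x)\le nH_M$. By Cauchy–Schwarz,
$$\mathbb T_{p_M}(A)\ \ge\ \gamma I\sum_{x\le M}\frac1{x^2S(x)}\ \ge\ \frac{\gamma IH_M^2}{\sum_{x\le M}S(x)}\ \ge\ \gamma\,\frac{IH_M}{n}.$$
Now $IH_M/n\le C_{p_M}\le 1+IH_M/n$, and $IH_M/n\to\infty$ as $M\to\infty$. So no factor $b<\gamma$ is possible, whatever the additive term. ∎

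## 3 Coins are Private

### 3.1 Main Lemma

A team is most efficient when one variable carries its whole budget, but then the adversary crashes that variable. We therefore need to know how well a team can do when no member has a large share. Let $V:[0,\infty)\to[1/2,\infty)$ be the piecewise linear interpolation of the values $V(r)=v_r$.

**Lemma 6.** *Let $Y_1,\dots,Y_m$ be independent and non-negative, with $\mathbb EY_i\le1$ for all $i$ and $\sum_i\mathbb EY_i=S$. Then*
$$\mathbb E\Big[\frac1{\max_iY_i}\Big]\ \ge\ \frac1{V(S)} .$$
*For every positive integer $S$, there are $S$ such variables attaining equality.*

The proof is in Appendix A. It reduces to two-valued variables, adds them in increasing order of their upper values, and tracks a potential.

In the extremal example, $Y_1=1$, while $Y_{j+1}$ equals $2v_j$ with probability $1/(2v_j)$ and is $0$ otherwise. In terms of search, each searcher has its own moment at which it may visit the box. For $S=2$ this gives $3/4$, where the optimal non-coordinating algorithm gives $8/9$.

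### 3.2 Lower Bound

*Proof of Theorem 1.* Take any team, and crash the $f$ variables with the largest means. If all surviving means are $0$, then $\rho(Y)=\infty$. Otherwise, scale the team so that the largest surviving mean is $1$.

The surviving means then sum to some $S\in[1,k]$, and the crashed ones sum to at least $f$. By Lemma 6,
$$\rho(Y)\ge\frac{S+f}{V(S)} .$$
Between consecutive integers, the right side is a ratio of affine functions of $S$, and so is monotone. Its minimum on $[1,k]$ is therefore attained at an integer. By Claim 5, this proves the first assertion.

For the consequences, put $u_r=4v_r$. Then $u_1=4$ and
$$u_{r+1}=u_r+1+\frac1{u_r-1}.$$
Hence $u_r\ge r+3$ for $r\ge1$. Substituting this back into the recursion gives
$$u_r\ \le\ r+3+\sum_{j=3}^{r+1}\frac1j\ \le\ r+3+\ln\frac{r+1}2. \tag{4}$$

**(a)** By (4) and the inequality $\ln z\le z/e$,
$$u_r-r-f\ \le\ \ln\frac{e^{3-f}(r+1)}2\ \le\ \frac{e^{2-f}(r+1)}2\ \le\ \frac{e^{2-f}u_r}2 .$$
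Therefore $(r+f)/v_r=4(r+f)/u_r\ge4-2e^{2-f}$.

**(b)** Let $L=3+\ln k$. By (4), $u_r\le r+L$ for $1\le r\le k$. Since $L\le f$, the ratio $(r+f)/(r+L)$ is non-increasing in $r$. So $\Gamma(n,f)\ge 4(k+f)/(k+L)=4n/(k+L)$.

**(c)** For $r\ge1$ we have $v_{r+1}-v_r=v_r/(4v_r-1)\le1/3$, so $v_r\le(r+2)/3$. For $f\le2$ this gives $(r+f)/v_r\ge3(r+f)/(r+2)\ge f+1$. Replication attains this value. ∎

Suppose now that $f$ and $k$ both tend to infinity. Where $f\ge3+\ln k$, part (b) matches the second bound in (1) up to a factor $1+o(1)$. Where $f<3+\ln k$, we have $n/k\to1$, and part (a) matches it. Hence $\Gamma(n,f)=(1+o(1))\,4n/k$, which gives the first limit in (2).

### 3.3 Upper Bound

The lower bound suggests what to try. By the recursion for $u_r$, a team of $r$ variables with separate visiting moments does as well as about $r+\ln r$ identical ones. If each crash cost only one variable's worth, the gain would exceed the loss once $r$ is around $e^f$.

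The extremal team of Lemma 6 is not robust enough for this. It relies on a single constant variable, and crashes among its first few members amplify one another. We replace the constant by $f+1$ small ones, and let the other means grow gradually.

Define heights by
$$y_0=\frac2f,\qquad y_j=y_{j-1}+d_j,\qquad d_j=\frac{y_{j-1}}{y_{j-1}+2f}.$$
For $0\le N\le n-f-1$, the *ladder with $N$ rungs* is the following team:

* $f+1$ variables are constant, equal to $y_0$.
* For $1\le j\le N$, rung $j$ equals $y_j$ with probability $q_j=1-(y_{j-1}/y_j)^2$, and is $0$ otherwise.
* All remaining variables are $0$.

The mean of rung $j$ is
$$c_j=q_jy_j=2d_j-\frac{d_j^2}{y_j}.$$
The terms $d_j^2/y_j$ will add up to the logarithmic gain. The steps $d_j$ are chosen so that each crash has a bounded cost, regardless of the other crashes.

**Claim 7.** *The ladder with $N$ rungs satisfies*
$$\sqrt{\rho(Y)}\ \le\ 2+\frac{f+1-\ln\big(y_N/(5f)\big)}{y_N}.$$

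*Proof.* Fix a set of $f$ crashes. At least one constant variable survives. Let $W_j$ be the maximum of $y_0$ and the surviving rungs among $1,\dots,j$. Put $w_j=y_j^2\,\mathbb E[1/W_j]$, so that $w_0=y_0$.

If rung $j$ survives, then $\mathbb E[1/W_j]=(1-q_j)\mathbb E[1/W_{j-1}]+q_j/y_j$, because $W_{j-1}<y_j$. Therefore
$$w_j=\begin{cases}w_{j-1}+c_j&\text{if rung $j$ survives,}\\[2pt] w_{j-1}\,(1+d_j/y_{j-1})^2&\text{if it crashes.}\end{cases}$$

Let $s_j=y_0+c_1+\dots+c_j$, and note that $s_j\le2y_j$. Let $m_j$ be the number of crashed rungs among the first $j$. We show by induction that
$$w_j\le s_j+2m_j. \tag{5}$$
This holds for $j=0$, and a surviving rung preserves it.

Suppose rung $j$ crashes. Write $y=y_{j-1}$, $d=d_j$ and $m=m_{j-1}\le f-1$. Then $w_{j-1}\le2(y+m)$ and $c_j\ge2d-d^2/y$, so
$$\begin{aligned}
w_j-w_{j-1}-c_j&\le 2(y+m)\Big(\frac{2d}y+\frac{d^2}{y^2}\Big)-2d+\frac{d^2}y\\
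&=2d\Big(1+\frac{2m+\frac32d+md/y}{y}\Big)\ \le\ 2d\Big(1+\frac{2f}y\Big)=2 .
\end{aligned}$$
The last inequality uses $m\le f-1$, $d\le1$ and $d/y\le1/(2f)$. This proves (5).

The means of the whole team sum to $fy_0+s_N=s_N+2$. By (5) and the AM–GM inequality,
$$\rho(Y)\le\frac{(s_N+2)(s_N+2f)}{y_N^2}\le\Big(\frac{s_N+f+1}{y_N}\Big)^2 .$$

It remains to bound $s_N$. We have $s_N\le2y_N-\sum_jd_j^2/y_j$ and $d_j/y_j=1/(y_{j-1}+2f+1)$. Hence
$$\sum_{j=1}^N\frac{d_j^2}{y_j}=\sum_{j=1}^N\frac{y_j-y_{j-1}}{y_{j-1}+2f+1}\ \ge\ \ln\frac{y_N+2f+1}{y_0+2f+1}\ \ge\ \ln\frac{y_N}{5f},$$
and the claim follows. ∎

Theorem 2 follows by applying Claim 4 to a ladder of suitable length. For part (a) we stop once the height reaches $5fe^{f+2}$. For part (b) we use all the searchers. The calculations are in Appendix B.

## 4 Coins are Shared

### 4.1 Optimal Algorithm

With shared coins, the searchers can divide the work exactly while hiding the division from the adversary. The $j$-th visit planned for a box is then the decisive one with probability $\omega_j$. So we schedule the pairs $(x,j)$ in decreasing order of $p(x)\omega_j$, with $n$ pairs per step. The only obstacle is that visits to the same box must be made by different searchers.

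We use König's theorem [8]: a bipartite multigraph with maximum degree at most $n$ has a proper edge colouring with $n$ colours. It extends to countable multigraphs by compactness.

*Proof of Theorem 3.* Form a bipartite multigraph between boxes and time steps. If $(x,j)$ is the $s$-th pair in the list, add an edge between box $x$ and step $\lceil s/n\rceil$. All degrees are at most $n$. Colour the edges properly with $n$ colours, and use the shared coins to assign the colours to the searchers by a uniformly random bijection. Each searcher makes the visits of its colour.

The pairs $(x,1),\dots,(x,f+1)$ go to a uniformly random sequence of distinct searchers. So for every $F$, the least $j$ whose searcher survives has distribution $(\omega_j)$. This gives $\mathbb T_p(A)\le\sum_sz_s\lceil s/n\rceil$.

For the lower bound, take any algorithm, and let $F$ be uniformly random, independently of everything else. Fix the coins, and sort the times $\tau_i(x)$ as $t_1(x)\le\dots\le t_n(x)$. The expected search time is then $\sum_{x,j}p(x)\omega_jt_j(x)$. For each $t$, at most $nt$ pairs have $t_j(x)\le t$. So this sum is at least
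$$\sum_{t\ge0}\ \sum_{s>nt}z_s=\sum_sz_s\lceil s/n\rceil .$$

We now compute the price. Let $\Omega=\sum_j\sqrt{\omega_j}$. Reordering the list cannot decrease the last sum. If we order the pairs by increasing $x/\sqrt{\omega_j}$, then $(x,j)$ has rank at most $x\Omega/\sqrt{\omega_j}$. Hence
$$\sum_sz_s\lceil s/n\rceil\le\sum_{x,j}p(x)\,\omega_j\Big(1+\frac{x\Omega}{n\sqrt{\omega_j}}\Big)\le1+\Omega^2C_p .$$

For the distribution $p_M$ of Claim 5, the list has $(f+1)M$ entries. As $M\to\infty$, Cauchy–Schwarz gives
$$\sum_sz_s\frac sn\ \ge\ \frac{\big(\sum_s\sqrt{z_s}\big)^2}{nH_{(f+1)M}}=\frac{IH_M^2\,\Omega^2}{nH_{(f+1)M}}=(1-o(1))\,\Omega^2C_{p_M}.$$
So the price is $\Omega^2$. ∎

Let $n\to\infty$ with $f/n\to\varphi<1$, and put $\omega_j=0$ for $j>f+1$. Then $\omega_j\to(1-\varphi)\varphi^{j-1}$ for each $j$, and $\omega_j\le(f/n)^{j-1}$. By dominated convergence, $\Omega^2\to(1-\varphi)/(1-\sqrt\varphi)^2$. This is the second limit in (2), and it equals $1$ when $f=o(n)$.

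### 4.2 An Uninformed Adversary

Hiding the treasure's location from the adversary has the same effect on the price as sharing coins. The following is proved in Appendix C.

**Claim 8.** *Suppose $F$ must be chosen without knowing the treasure's box, so that the running time is $\max_F\sum_xp(x)\,\mathbb E[\min_{i\notin F}\tau_i(x)]$. Then the price of planned algorithms is $\Gamma_{\rm shared}(n,f)$. It is attained by a deterministic algorithm, with an additive term that depends on $n$ and $f$.*

# Appendix

## A Proof of Main Lemma

### A.1 The Potential

Let $P=V^{-1}$ on $[1/2,\infty)$, and let $P=0$ on $(0,1/2]$. The increments $v_{r+1}-v_r=v_r/(4v_r-1)$ are decreasing and exceed $1/4$. The first two are $1/2$ and $1/3$. So $P$ is convex and non-decreasing, all its slopes are at most $4$, and
$$P(v)=\max\{0,\ 2v-1,\ 3v-2\}\qquad\text{for }0<v\le4/3. \tag{6}$$
To prove Lemma 6, it suffices to show that the harmonic mean $v=1/\mathbb E[1/\max_iY_i]$, if positive, satisfies $P(v)\le S$.

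A *jump* is a variable that equals some height $h>0$ with probability $q$, and is $0$ otherwise. Suppose a variable bounded by $h$ has harmonic mean $v$. Its maximum with an independent jump then has harmonic mean $v'$, where
$$\frac1{v'}=\frac{1-q}v+\frac qh. \tag{7}$$
Writing $c=qh$ for the mean of the jump, (7) implies
$$\frac1v-\frac1{v'}=\frac ch\Big(\frac1v-\frac1h\Big)\le\frac c{4v^2}. \tag{8}$$

**Claim 9.** *Let $v,h>0$ and $q\in[0,1]$, with $c=qh\le1$. If $v'$ is given by (7), then $P(v')\le P(v)+c$.*

*Proof.* The value $v'$ is non-decreasing in $v$, and $P$ is constant on $(0,1/2]$. So we may assume $v\ge1/2$. By (8),
$$v'\le g_c(v):=\frac{4v^2}{4v-c}.$$

The function $g_1(v)=v+\frac14+\frac1{4(4v-1)}$ is convex on $[1/2,\infty)$ and maps $v_r$ to $v_{r+1}$. Write $v=(1-\lambda)v_r+\lambda v_{r+1}$ with $\lambda\in[0,1]$. Then $g_1(v)\le(1-\lambda)v_{r+1}+\lambda v_{r+2}$, and hence $P(g_1(v))\le P(v)+1$.

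The map $c\mapsto g_c(v)$ is convex on $[0,1]$, and $P$ is convex and non-decreasing. Since $g_0(v)=v$,
$$P(g_c(v))\le(1-c)P(v)+cP(g_1(v))\le P(v)+c. \qquad ∎$$

### A.2 Reduction to Jumps

Every distribution $\mu$ on $[0,\infty)$ with finite mean $a$ is a mixture of distributions that have mean $a$ and at most two atoms. To see this, suppose $\mu$ is not a point mass, and put
$$\kappa=\int_{l<a}(a-l)\,\mu(dl)=\int_{h>a}(h-a)\,\mu(dh).$$
Use the point mass at $a$ with weight $\mu(\{a\})$. For $l<a<h$, use the distribution on $\{l,h\}$ of mean $a$ with weight $(h-l)\,\mu(dl)\mu(dh)/\kappa$. These mix to $\mu$.

Represent each $Y_i$ in this way, independently, and condition on the chosen components. This preserves independence and all the means. So it suffices to prove the lemma when each $Y_i$ takes at most two values.

Call the smallest value that $Y_i$ takes with positive probability its *lower value*. Let $l$ be the largest lower value, attained by $Y_1$, say. If $l=0$, then $\mathbb E[1/\max_iY_i]=\infty$ and we are done. So assume $0<l\le1$.

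The maximum is always at least $l$. Among the variables other than $Y_1$, discard those that never exceed $l$, and change the lower values of the rest to $0$. This leaves the maximum unchanged and does not increase any mean. These variables are now jumps of height greater than $l$ and mean at most $1$. We call them *ordinary*.

The variable $Y_1$ is the maximum of $l$ and one *special* jump, with height $h>l$ and probability $q$. If $Y_1$ is constant, we take $q=0$. Put $\delta=q(h-l)$, so that
$$\mathbb EY_1=l+\delta\le1. \tag{9}$$
The special jump has mean $qh$ but contributes only $\delta$ to the budget, so it needs separate treatment.

### A.3 Adding the Jumps

Start from the constant $l$, and add the jumps in non-decreasing order of height. At each step the harmonic mean changes according to (7). It never decreases, and it never exceeds the height of the next jump.

Let $v$ and $v'$ be its values just before and just after the special jump. Let $B$ be the sum of the means of the ordinary jumps added earlier. By Claim 9,
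$$P(v)\le P(l)+B. \tag{10}$$
We will show that
$$P(v')\le l+\delta+B. \tag{11}$$
Applying Claim 9 to the remaining jumps then bounds the final potential by $S$, as required.

**Case 1: $l\le1/2$.** Here $P(l)=0$, and $qh=\delta+ql\le l+\delta\le1$. So (11) follows from (10) and Claim 9.

**Case 2: $l>1/2$ and $v<4l/3$.** Consider an earlier jump of mean $c$ that moved the harmonic mean from $w$ to $w'$. Then $l\le w\le w'<4l/3$, and (8) gives
$$w'-w\le \frac{c\,w'}{4w}\le \frac c3.$$
Summing, $v\le l+B/3$. A harmonic mean is at most the corresponding arithmetic mean, so (7) gives
$$v'\le v+q(h-v)\le v+\delta .$$
In particular $v'<4l/3+1-l\le4/3$, so (6) applies.

Put $s=l+\delta\le1$. Then $v'\le s+B/3$, and therefore
$$2v'-1\le 2s-1+B\le s+B,\qquad 3v'-2\le3s-2+B\le s+B .$$
This proves (11).

**Case 3: $l>1/2$ and $v\ge4l/3$.** Now $P(l)=2l-1$, $v>2/3$ and $\delta<1/2$. It suffices to show
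$$P(v')-P(v)\le2\delta. \tag{12}$$
Indeed, (10) and (9) then give $P(v')\le2l-1+B+2\delta\le l+\delta+B$.

If $h=v$, then $v'=v$ and (12) holds. Otherwise let $z=h-v>0$. By AM–GM, and since $v-l\ge v/4$,
$$\frac{h(h-l)}{h-v}=z+(2v-l)+\frac{v(v-l)}z\ \ge\ 2v-l+2\sqrt{v(v-l)}\ \ge\ 3v-l .$$
By (7),
$$1-\frac v{v'}=\frac{q(h-v)}h=\frac{\delta\,(h-v)}{h(h-l)}\le\frac\delta{3v-l}.$$
Rearranging and using (9),
$$v'-v\le\frac{\delta v}{3v-l-\delta}\le\frac{\delta v}{3v-1}.$$

If $v\ge1$, this is at most $\delta/2$. The slopes of $P$ are at most $4$, so (12) follows.

If $2/3<v<1$, it is at most $2\delta/3<1/3$. Then $v'<4/3$, and by (6) the slopes of $P$ on $[v,v']$ are at most $3$. Again (12) follows.

This proves the inequality of Lemma 6.

For equality, start from the constant $v_1=1$. For $j=1,\dots,S-1$, add a jump of height $2v_j$ and mean $1$. The heights increase, and (8) is tight at each step. So the harmonic mean runs through $v_1,\dots,v_S$. ∎

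## B Proof of Theorem 2

We first estimate the height of the ladder. For each $j$,
$$d_j\ge\frac{y_{j-1}}{y_{j-1}+2f+1},\qquad \ln\frac{y_j}{y_{j-1}}\ge\frac{d_j}{y_j}=\frac1{y_{j-1}+2f+1}.$$
So each rung increases $y+(2f+1)\ln y$ by at least $1$. Since also $d_j\le1$,
$$y_N-y_0\ \le\ N\ \le\ y_N+(2f+1)\ln\frac{fy_N}2. \tag{13}$$
In particular, $y_N\to\infty$ as $N\to\infty$.

**(a)** Take the first $N$ with $y_N\ge5fe^{f+2}$. Then $y_N\le5e^2fe^f+1\le38fe^f$, and
$$\ln\frac{fy_N}2\le\ln(19f^2e^f)\le3f+1 .$$
By (13), the number of searchers needed is
$$N+f+1\ \le\ 38fe^f+(2f+1)(3f+1)+f+1\ \le\ 38fe^f+14f^2\ \le\ 44fe^f ,$$
where the last step uses $e^f\ge ef$. So the ladder fits, and Claim 7 gives
$$\rho(Y)\le\Big(2-\frac1{y_N}\Big)^2\le4-\frac3{y_N}\le4-\frac{e^{-f}}{13f}.$$

**(b)** Take $N=n-f-1$, and write $y=y_N$. We may assume that $n$ exceeds any fixed constant, since the $O(1)$ term absorbs the finitely many other cases.

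Since $y_0\le f+1$, (13) gives $y\le n$, and then $n-y=O(f\ln n)$. As $f\ln n\le\sqrt{n\ln n}$, we have $y\ge n/2$ for large $n$. Put
$$\xi=f+1-\ln\frac y{5f}=f-\ln\frac nf+O(1).$$
Because $f\ge\ln n$, we have $|\xi|=O(f)$.

Claim 7 says that $0<\sqrt{\rho(Y)}\le2\big(1+\xi/(2y)\big)$. Using $(1+\varepsilon)^{-2}\ge1-2\varepsilon$ for $\varepsilon>-1$,
$$\frac{4n}{\rho(Y)}\ \ge\ n-\frac{n\xi}y\ =\ n-\xi-\frac{\xi\,(n-y)}y\ \ge\ k+\ln\frac nf-O\Big(1+\frac{f^2\ln n}n\Big).$$
The error term is $O(1)$, since $f\le\sqrt{n/\ln n}$.

In both parts, Claim 4 turns the ladder into a planned algorithm that has additive term $1$ and uses only the order of the boxes. ∎

## C Proof of Claim 8

The lower bound in Theorem 3 used a uniformly random $F$, independent of the treasure. So it applies here unchanged.

For the upper bound, let $L=n!$ and $\Omega=\sum_j\sqrt{\omega_j}$. Split the boxes into consecutive blocks of size $L$. Within each block, attach each ordering of the searchers to exactly one box. For a box in block $m$ and for $j\le f+1$, the $j$-th searcher in its ordering gives it the label $m/\sqrt{\omega_j}$. Each searcher opens its labelled boxes in increasing order of label.

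A searcher is in position $j$ for exactly $L/n$ boxes of each block. So it has at most $L\Omega\lambda/n$ labels that are at most $\lambda$.

Fix $F$. In each block, exactly $\omega_jL$ boxes have their first survivor in position $j$. The finding times of the boxes in block $m$ therefore sum to at most
$$\sum_j\omega_jL\cdot\frac{L\Omega m}{n\sqrt{\omega_j}}=\frac{L^2\Omega^2m}n .$$

Let $\pi_m$ be the probability that the treasure is in block $m$. Since $p$ is non-increasing, each box in block $m+1$ has probability at most $\pi_m/L$. Also, each box $x$ in block $m$ satisfies $(m+1)L\le x+2L$. Treating the first block separately, the expected time is at most
$$\frac{L^2\Omega^2}n+\frac{\Omega^2}n\sum_{m\ge1}\pi_m(m+1)L\ \le\ \frac{(L^2+2L)\,\Omega^2}n+\Omega^2C_p. \qquad ∎$$
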